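# Greedy Optimality in Rebounding Bandits Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

In a rebounding bandit, each pull of an arm lowers that arm's later rewards by an amount that fades geometrically. The greedy policy is known to be optimal when the arms are identical, and to fail in simple examples when they are not. We prove that no algorithm can tell on which instances it succeeds. There is a fixed number of arms $K$ for which it is undecidable whether greedy attains the optimal long-run average reward. This holds with known rational parameters, no noise, no interaction between the arms' dynamics, and satiation that at least halves at every step. The proof rests on a universality theorem. Independent satiating arms, coupled only by the rule that one arm is pulled at a time, can simulate exactly a spin chain with arbitrary pair couplings that decay at finitely many exponential rates. The simulation can be arranged so that greedy settles into the chain's empty configuration.

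## 1 Introduction

A listener tires of a song that is played too often, and enjoys it again after a break. A recommender that ignores this effect will overuse its best items. Leqi, Kılınç-Karzan, Lipton and Montgomery [1] captured the effect in *rebounding bandits*, where each arm has one satiation level that follows a scalar linear recursion.

Learning in this model presupposes planning, and planning is already delicate when the dynamics are known and deterministic. The authors of [1] ask when it is enough to be greedy. They stress the question because greedy choice is something a person can actually carry out. They prove that greedy is optimal for identical arms, give an example where it is not optimal, and otherwise turn to integer programming and lookahead policies.

One might expect a general criterion. The arms evolve independently, the dynamics are contractions, and the objective is quadratic. We show that no effective criterion exists. The contributions are:

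(i) a proof that, for a fixed number of arms, long-run optimality of greedy is undecidable, and that comparing the optimal average reward with a rational number is equivalent to the halting problem (§4);

(ii) an exact simulation of spin chains, with couplings of either sign, by rebounding bandits (§5);

(iii) a construction that forces optimal schedules into a prescribed rigid arrangement, and that greedy assembles by itself from zero satiation (§6).

## 2 Related Work

Greedy is optimal when rewards decay with use and never recover [2]. Once rewards recover, planning becomes hard. Hardness is known for blocking bandits [3], delay-dependent payoffs [4] and last-switch-dependent payoffs [5]. Several of these reductions start from pinwheel or periodic maintenance scheduling. Pinwheel scheduling was recently proved NP-hard [6] and then PSPACE-complete [7]. Finite-state restless bandits are PSPACE-hard [8]. For bandits with general latent linear dynamics, planning is an indefinite quadratic program [9], and square-root regret is attainable given an optimization oracle [10].

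Undecidability is known for much richer systems, including POMDPs [11] and quantum spin chains [12].

We borrow several ideas. Labelling residue classes by primes goes back to Mok et al. [13], and padding a schedule with tasks of a common long period is described in [6]. The convexity argument that favors evenly spaced pulls is due to Hubbard [14] and to Pokrovsky and Uimin [15]. Bausch et al. [12] play an exponentially small bonus against exponentially small penalties on segments of unbounded length, and Proposition 4 uses the same device. Universality for spin models is studied in [16].

**Key Differences.** The scheduling problems above, and recovery models with bounded recovery times, have finitely many states, so exact planning for them is decidable. The systems in [11, 12] come with a transition rule or a local interaction that can be programmed freely. A rebounding arm has three parameters, repels only its own pulls, and cannot read a clock or another arm's state. All the structure in our reduction has to come from competition for time steps.

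## 3 Problem Setup

Arm $k\in[K]$ has a base reward $b_k$, an exposure influence factor $\lambda_k\ge0$ and a retention factor $\gamma_k\in(0,1)$. Under the pull sequence $\pi$, its reward at time $t\geq 1$ is
$$\mu_{k,t}=b_k-\lambda_k\sum_{i<t:\ \pi_i=k}\gamma_k^{t-i}.$$
This is the deterministic model of [1, §4]. Let $G_T(\pi)=\sum_{t\le T}\mu_{\pi_t,t}$ and $G_T^*=\max_\pi G_T(\pi)$. A sequence $\pi^g$ is *greedy* if $\pi^g_t\in\arg\max_k\mu_{k,t}$ for all $t$. It is *long-run optimal* if $G_T^*-G_T(\pi^g)=o(T)$.

Each pull of arm $k$ earns $b_k$, and each pair of its pulls at distance $n$ *costs* $\lambda_k\gamma_k^n$. For a $T$-periodic set $S\subseteq\mathbb Z$, write $|S|$ for its number of points per period, and put
$$R_k(S)=b_k|S|-\lambda_k\sum_{s\in S\cap[0,T)}\ \sum_{s'\in S,\ s'>s}\gamma_k^{s'-s}.$$
The *gain* of a $T$-periodic schedule with pull sets $S_1,\dots,S_K$ is $\sum_kR_k(S_k)/T$. It is unchanged by shifting or reflecting time. Let $g^*$ be the supremum of all gains.

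The pairs that straddle a given cut cost at most $C_0=\sum_k\lambda_k\gamma_k/(1-\gamma_k)^2$. Cutting a periodic schedule into blocks of length $T$, and conversely repeating an optimal block, gives
$$Tg^*\le G_T^*\le Tg^*+C_0. \tag{1}$$
Similarly, an eventually periodic sequence with gain $g$ has $G_T(\pi)=Tg+O(1)$.

**Additional Notation.** An *idle* arm has $b=\lambda=0$. Giving an arm *weight* $w$ means multiplying its $b$ and $\lambda$ by $w$. The symmetric difference of sets is $\triangle$. A set of vectors *positively spans* a space if its nonnegative combinations fill that space.

## 4 Planning with Known Dynamics Is Undecidable

There is a two-counter machine for which the set $\mathsf{Halt}$ of all $N\geq 0$ such that it halts from counter values $(N,0)$ is $\Sigma_1$-complete [17]. We fix such a machine. This is the only result we use from the works cited. The proofs are collected in the appendices.

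**Theorem 1.** *There are an integer $K$ and an algorithm that maps each $N$ to a rational number $g_0$ and a $K$-armed rebounding bandit, with rational $b_k,\lambda_k\in[0,1]$ and $\gamma_k\in(0,\tfrac12]$, such that:*

1. *the greedy sequence is unique and eventually periodic, with gain $g_0$;*
2. *if $N\notin\mathsf{Halt}$, then $g^*=g_0$ and $G^*_T-G_T(\pi^g)$ is bounded;*
3. *if $N\in\mathsf{Halt}$, then $g^*>g_0$ and $G^*_T-G_T(\pi^g)$ grows linearly in $T$.*

*In particular, it is undecidable whether greedy is long-run optimal.*

**Corollary 2.** *For the same $K$:*

1. *Given a rational instance and a rational $g$, deciding whether $g^*>g$ is $\Sigma_1$-complete.*
2. *In case 3 of Theorem 1, no computable function of $N$ bounds the shortest period of a schedule that beats greedy, and no positive computable function of $N$ bounds $g^*-g_0$ from below.*
3. *For every sound, effectively axiomatized theory of arithmetic, there is an instance on which greedy is long-run optimal but the theory does not prove this.*

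**Remark.** Mean-zero satiation noise does not change the expected reward of a fixed sequence. So the first statement also applies, at any noise level, to the time-dependent benchmark of [1]. By (1), $g^*$ can still be approximated to any prescribed accuracy. What cannot be computed is the accuracy needed to settle whether greedy is optimal.

## 5 Simulating Spin Chains

Fix a finite ordered set $A$ of types and distinct rates $\theta_1,\dots,\theta_q\in(0,1)$. A *chain* assigns to each finitely supported $x\in\{0,1\}^{A\times\mathbb Z}$ the energy
$$H(x)=\sum_n\Big(\sum_au_ax_{a,n}+\sum_{a<a'}J^0_{aa'}x_{a,n}x_{a',n}\Big)+\sum_{i=1}^q\sum_{n<n'}\theta_i^{\,n'-n}\sum_{a,a'}J^i_{aa'}x_{a,n}x_{a',n'}.$$
The coefficients are rational and may have either sign. The matrices $J^i$ need not be symmetric. We identify a chain with its vector of coefficients.

For periodic $x$, let $e_H(x)$ be the energy per position. Let $e^*(H)\le0$ be its infimum over periodic $x$. The interactions are summable, so $e^*(H)<0$ if and only if some finitely supported $x$ has $H(x)<0$.

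**Theorem 3 (Universality).** *From $A$ and $q$ one can compute integers $K,L$ and a rational $\gamma_0\in(0,\frac12]$ with the following property. Let $H$ be a chain whose rates are the $L$-th powers of given rationals in $(0,\gamma_0]$. Then one can compute rationals $g_0$ and $\alpha>0$, and a $K$-armed instance with rational $b_k,\lambda_k\in[0,1]$ and $\gamma_k\in(0,\frac12]$, such that*
$$g^*=g_0-\alpha\, e^*(H).$$
*Moreover, the greedy sequence is unique and eventually periodic, with gain $g_0$.*

We apply Theorem 3 to the following chains.

**Proposition 4.** *There is a finite set $A$ such that, from $N$ and a rational $\theta\in(0,1)$, one can compute a chain $H$ with rates $\theta^3,\theta^6,\theta^{18},\theta^{36},\theta^{37},\theta^{38}$ for which $e^*(H)<0$ if and only if $N\in\mathsf{Halt}$.*

## 6 Frame, Controllers and Sensors

The instance in Theorem 3 has an idle arm and three groups of other arms. *Frame* arms occupy most time steps and leave a prescribed set of slots free. *Controllers* store the bits $x_{a,n}$ by arriving slightly early or late. *Sensors* are displaced by controllers, and their satiation creates the couplings between bits.

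We control greedy through thresholds. Given a threshold $h$, an arm is *ready* if it has never been pulled or was last pulled at least $h$ steps ago. The arm has *threshold $h$ and floor $\rho>0$* if, as long as its earlier pulls are at least $h$ apart, its reward lies in $[\rho,b]$ when it is ready and is negative otherwise.

Suppose an idle arm is present and the other arms are ordered so that each floor exceeds all later base rewards. Then greedy follows the *priority rule*: pull the first ready arm, and idle if none is ready.

### 6.1 The Frame

Let $m\in\{1,2,5\}$, $Q\equiv1\pmod m$ and $h=\lfloor Q/m\rfloor\ge13$. Define the *pattern*
$$B(Q,m)=\{0,h,\dots,(m-1)h\}+Q\mathbb Z,$$
and call $h$ its threshold. For a nonempty periodic set $S=\{\dots<s_0<s_1<\dots\}$, an index $i$ is *faulty* if $s_{i+m}-s_i\ne Q$ or $|s_{i+1}-s_i-Q/m|\ge1$. A time is *marked* if it lies in $[s_i,s_{i+m}]$ for a faulty $i$. If $S$ is empty, all times are marked.

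**Lemma 5.** *For each pattern one can compute an arm with threshold $h$ and $\gamma\leq\frac12$, and rationals $g,c>0$, with the following properties. Translates of the pattern have $R(S)=Tg$. A $T$-periodic set $S$ with $D$ marked times per period has $R(S)\le Tg-cD$. On any interval with no marked time, $S$ agrees with a translate of the pattern.*

A *packing* of a list of patterns is a choice of pairwise disjoint translates. Its *free set* is the complement of their union.

Let $P$ be coprime to $6$ with $P\equiv4\pmod5$, and put $L=507P=3\cdot13^2P$. Let $F\subset39\mathbb Z$ be finite and nonempty, with elements distinct modulo $L/13$. A set $U$ is *clean* if
$$F+L\mathbb Z\ \subseteq\ U\ \subseteq\ (F+L\mathbb Z)\cup\bigcup_{\sigma\in\mathcal D}(F+\sigma+L\mathbb Z)$$
for some finite set of integers $\mathcal D$ that satisfies two conditions:

- modulo $L$, the elements of $\mathcal D$ lie within $\frac12$ of distinct nonzero multiples of $L/78$;
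- no class $f+\sigma+L\mathbb Z$ with $f\in F$ and $\sigma\in\mathcal D$ is contained in $U$.

Thus a clean set consists of the slots we want and of some displaced, damaged copies of them.

**Proposition 6.** *From $P$ and $F$ one can compute an ordered list of patterns, with a common period $\Pi$ divisible by $L$, such that:*

1. *every packing has a clean free set, after a shift and possibly a reflection of time;*
2. *under the priority rule, started at time $1$, the pulls eventually coincide with a packing whose free set is clean after a shift alone.*

The frame consists of the arms that Lemma 5 assigns to these patterns. Write $g_k$ for their constants $g$. Add an idle arm and any further arms with $b_k\geq0$, called the *payload*. Let $g(U)$ be the supremum of $\sum_kR_k(S_k)/T$ over disjoint periodic sets $S_k\subseteq U$, one for each payload arm.

**Lemma 7.** *From the frame and the payload one can compute $Z$ such that, if the frame arms get weights $Z_k\ge Z$, then*
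$$g^*=\sum_kZ_kg_k+\max_Ug(U),$$
*where $U$ ranges over the free sets of packings.*

### 6.2 The Payload

There is one controller for each $a\in A$. Each sensor has one or two *contacts*. A contact consists of a controller, a sign and a *site* number. For each of the $q$ rates we take the following *ordinary* sensors.

- For each $a$, take three sensors whose contacts are with $a$, with signs $(+)$, $(-)$ and $(+,-)$.
- For each $a<a'$, take six sensors, each having a $+$ contact with $a$ and a contact with $a'$. The site of the $a'$ contact minus that of the $a$ contact takes three distinct positive and three distinct negative values. Within each triple, in increasing order, the $a'$ contacts have signs $+,-,+$.

All these contacts get distinct sites in $\{2,\dots,r-2\}$, which is possible for a large enough prime $r>13$. For each $a$ we add one more sensor, its *compensator*, with contacts $(a,+,1)$ and $(a,-,r-1)$.

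Number the payload arms $1,\dots,K'$, and identify $a$ with the number of its controller. Choose distinct primes $\ell_k>\max(r,20K'+20)$ so that every controller's prime exceeds three times every sensor's prime. Put $n_*=r\prod_k\ell_k$ and $W=80(20K'+5)$. Choose $P$ as in §6.1, divisible by $n_*$ and so large that
$$\Gamma:=\frac{L}{78\,n_*}\ge20W.$$

The *nodes* of arm $k$ are the multiples of $d_k=L/(r\ell_k)$. Site $j$ of period $n$ is the time $nL+jL/r$, for $0\le j<r$. Sites are nodes of every arm, and no other node is shared. The *slot* with *offset* $y$ at node $t$ is the time $t+39y$. We create the following slots.

- **Controller $a$.** Its $n$-th *block* consists of its nodes from $nL+L/r-d_a$ to $nL+(r-1)L/r+d_a$. Each node in a block gets the two offsets $20a\pm3$. Each other node gets the offset $20a$.
- **Sensor $k$.** Its *aim* at a site is $20a\pm3$ if it has a contact of sign $\pm$ with $a$ there, and is $20k$ otherwise. The site gets a slot at the aim and, if there is a contact, another at the aim plus one. Each node between two consecutive sites gets one slot. These offsets start at the left site's aim, end at the right site's aim, and change by at most one per node.

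Let $F$ be the set of slots at nodes in $[0,L)$. Then $F\subset39\mathbb Z$. Its elements are distinct modulo $L/13$, because nodes are multiples of $L/n_*$, $13\nmid n_*$, and every slot is within $W/2$ of its node.

A configuration $x$ determines *ideal* pull sets $S_k^x$. In block $n$, controller $a$ uses offset $20a+3$ if $x_{a,n}=1$, and $20a-3$ otherwise. Outside its blocks it uses $20a$. At a site, a sensor uses its aim unless a controller is there, in which case it uses the aim plus one. Elsewhere it uses the only slot. These sets are pairwise disjoint.

The parameters of payload arm $k$ have the form
$$\lambda_k=w_k\gamma_k^{-d_k},\qquad b_k=w_k\,\xi_k\,\gamma_k^{-117},\qquad \gamma_k\le\gamma_0,\qquad \xi_0\le\xi_k\le5^{K'}\xi_0. \tag{2}$$
Controllers have $w_k=1$. The *load* of a set of sensors is $\sum_kw_k\gamma_k^{-39}$.

**Lemma 8.** *One can compute $\xi_0$ and $\gamma_0$ from $A$ and $q$ so that the following holds under (2). Payload arm $k$ has threshold $d_k-117$ and floor $b_k/2$. If the total load is at most $1$ and $U$ is clean and $\Pi$-periodic, then $g(U)$ is the supremum of $\sum_kR_k(S_k^x)/T$ over periodic $x$. The same holds for any smaller $\gamma_0$.*

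**Lemma 9.** *For a small enough $\gamma_0$, computable from $A$ and $q$, and any $H$ as in Theorem 3, one can compute parameters (2) with positive weights and load at most $1$, and rationals $g_1$ and $\alpha_1>0$, such that*
$$\frac1T\sum_kR_k(S_k^x)=g_1-\frac{\alpha_1}{L}\,e_H(x)\qquad\text{for every periodic }x.$$
*Moreover, any two payload base rewards differ by a factor greater than $2$, and the controllers have the largest ones.*

**Lemma 10.** *Run the priority rule with the frame first and the payload next, in decreasing order of base reward. After the shift in Proposition 6, the pulls of each payload arm $k$ eventually coincide with $S_k^0$.*

## 7 Conclusions

The simplest linear model of satiation can encode arbitrary computation, so the instances on which greedy is long-run optimal have no effective description. Our $K$ is very large, and the smallest number of arms that gives undecidability is unknown. The construction also relies on exact cancellations, so it leaves open whether the question is decidable for generic parameters. Finally, we have not settled whether exact optimality of greedy at every finite horizon is decidable.

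## References

[1] L. Leqi, F. Kılınç-Karzan, Z. C. Lipton, A. L. Montgomery. Rebounding bandits for modeling satiation effects. NeurIPS 2021; arXiv:2011.06741.

[2] H. Heidari, M. Kearns, A. Roth. Tight policy regret bounds for improving and decaying bandits. IJCAI 2016.

[3] S. Basu, R. Sen, S. Sanghavi, S. Shakkottai. Blocking bandits. NeurIPS 2019.

[4] L. Cella, N. Cesa-Bianchi. Stochastic bandits with delay-dependent payoffs. AISTATS 2020.

[5] P. Laforgue, G. Clerici, N. Cesa-Bianchi, R. Gilad-Bachrach. A last switch dependent analysis of satiation and seasonality in bandits. AISTATS 2022.

[6] R. Kleinberg, A. Mishra. NP-hardness and a PTAS for the pinwheel problem. arXiv:2604.13974.

[7] D. Fotakis, S. Kanellopoulos, G. Mitropoulos, A. Pagourtzis, C. Papadimitriou, C. Pergaminelis, T. Tolias. Pinwheel scheduling is PSPACE-complete. arXiv:2611.34869.

[8] C. H. Papadimitriou, J. N. Tsitsiklis. The complexity of optimal queuing network control. Math. Oper. Res. 24, 1999.

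[9] S. Choi, Y. Sattar, Y. Jedra, M. Fazel, S. Dean. Explore-then-commit for nonstationary linear bandits with latent dynamics. arXiv:2510.16208.

[10] T. Hwang, H. Choi, H. Ann, M. Oh. Block optimism for nonstationary bandits with latent linear dynamics. arXiv:2610.00911.

[11] O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. Artif. Intell. 147, 2003.

[12] J. Bausch, T. Cubitt, A. Lucia, D. Pérez-García. Undecidability of the spectral gap in one dimension. Phys. Rev. X 10, 2020.

[13] A. Mok, L. Rosier, I. Tulchinsky, D. Varvel. Algorithms and complexity of the periodic maintenance problem. Microprocessing and Microprogramming 27, 1989.

[14] J. Hubbard. Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts. Phys. Rev. B 17, 1978.

[15] V. L. Pokrovsky, G. V. Uimin. On the properties of monolayers of adsorbed atoms. J. Phys. C 11, 1978.

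[16] G. De las Cuevas, T. Cubitt. Simple universal models capture all classical spin physics. Science 351, 2016.

[17] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

## Appendix A. Proofs of Section 6.1

### A.1 Proof of Lemma 5

Take $\lambda=1$ and $\gamma=1/(4Q)$. For $j\ge1$ let $n_j=\lfloor jQ/m\rfloor$. Let $\beta_j=1$ if $m\mid j$, and $\beta_j=1-\gamma$ otherwise. Define
$$\psi_j(n)=\gamma^n-\gamma^{n_j}\big(1-\beta_j(n-n_j)\big).$$
By convexity, $\psi_j\ge0$ on the integers, with equality exactly when $|n-jQ/m|<1$. Put
$$b=\sum_j\gamma^{n_j}(1+\beta_jn_j),\qquad g=\sum_jj\beta_j\gamma^{n_j}.$$
Both are rational, since $n_{j+m}=n_j+Q$.

For a nonempty $T$-periodic $S$, the differences $s_{i+j}-s_i$ sum to $jT$ as $i$ runs over one period. Hence
$$R(S)=Tg-\sum_{i}\sum_{j\ge1}\psi_j(s_{i+j}-s_i).$$
All terms of the double sum vanish for translates of the pattern. The function $\psi_m$ is positive away from $Q$ and grows linearly. So each faulty $i$ contributes at least $c\,(s_{i+m}-s_i+1)$, for a computable $c>0$. Taking also $c\le g$ covers the empty set.

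Let $I$ be an interval with no marked time. The indices $i$ for which $[s_i,s_{i+m}]$ meets $I$ are consecutive, number at least $m$, and are not faulty. So the corresponding gaps repeat with period $m$, and any $m$ consecutive ones are at least $h$ and sum to $Q$. Thus $S$ agrees on $I$ with a translate of the pattern.

Finally,
$$3\gamma^h\le b\le\frac{(1+h)\gamma^h}{(1-\gamma)^2}<\gamma^{h-1}.$$
The satiation is at least $\gamma^{h-1}$ when the arm is not ready, and at most $2\gamma^h$ when it is. So the arm has threshold $h$ and floor $\gamma^h$. ∎

### A.2 Proof of Proposition 6

**The patterns.** Put $M=L/3=169P$, so that $M\equiv1\pmod{10}$. The *lane* of a time $t$ is $z(t)=10t\bmod M$, and its *sheet* is $z(t)\bmod13$. If $M\mid Q$ and $m\in\{2,5\}$, then $mh\equiv-1\pmod M$. So a translate of $B(Q,m)$ consists of $m$ residue classes whose lanes form a progression with difference $10/m$.

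Let $V$ be the set of lanes in sheets $1,3,5,7,9$. Call the sets $13j+\{1,3,5,7,9\}$ *groups* and the sets $13j+\{9,14\}$ *bridges*. Give the lanes $v\in V$ distinct primes $p_v\equiv1\pmod{10}$ not dividing $M$, and put $\Pi=L\prod_vp_v$. The list consists of:

1. seven *solids* $B(13,1)$;
2. two *guards* $B(39,1)$;
3. an *owner* $B(Mp_v,1)$ for each $v\in V$;
4. a *link* $B(M\prod_{v\in X}p_v,|X|)$ for each group or bridge $X$;
5. a *peg* $B(Lp_v,2)$, with $v=z(y)+5$, for each $y=f+jL/13$, where $f\in F$ and $1\le j\le12$;
6. $P-|F|$ *walls* $B(L/13,1)$;
7. *fillers* $B(\Pi/3,1)$, whose number is fixed below.

The numbers $y$ lie in $39\mathbb Z$ and are distinct modulo $L$. So different pegs have different $v$, all in sheet $5$.

Two residue classes meet exactly when they agree modulo the gcd of their moduli. This gives two rules for disjoint placements.

- **(R1)** If $M\mid Q$ and $p_v\nmid Q$, a class modulo $Q$ cannot lie in the lane occupied by owner $v$.
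- **(R2)** If $13\mid Q$ and $3\nmid Q$, a class modulo $Q$ cannot lie in the sheet of a guard.

By (R1), the lane of owner $v$ contains at most four classes of owners, links and pegs, and at most one of these belongs to a peg. The periods of owners and links divide $\Pi/3$, so these classes meet disjoint sets of classes modulo $\Pi/3$.

We show below that each link and peg always has exactly one class in the lane of every owner whose prime divides its period. Hence the number of classes modulo $\Pi/3$ that lie in owned lanes and are met by no owner, link or peg does not depend on the placement. We take that many fillers.

**Proof of statement 1.** Consider a packing. The solids fill seven sheets. The $5M/13$ owners lie in distinct lanes by (R1), and outside the guards' sheets by (R2). So the guards share one sheet, and every lane in the other five sheets is owned.

Let $\varphi(v)$ be the lane of owner $v$. By (R1) and (R2), link $X$ occupies exactly the lanes $\varphi(X)$. So the five owned sheets form a progression with difference $2$. After a shift they are $1,3,5,7,9$.

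The only five-term progressions of difference $2$ in $V$ are the groups, and the only pairs at difference $5$ are the bridges. Thus $\varphi$ permutes the groups and permutes the bridges. The lanes in sheets $1$ and $9$ form a cycle whose edges alternate between "same group" and "same bridge". An automorphism preserving these edge types is determined by the image of one vertex. So on this cycle, $\varphi(z)=z+13c$ or $\varphi(z)=10-z+13c$ for some $c$. After a shift and possibly a reflection of time, $\varphi$ fixes the cycle and permutes the three inner lanes of each group.

Consider the peg with $v=z(y)+5$. Its two lanes differ by $5$, and each is either $\varphi(v)$ or lies in the guards' sheet. So they are $z(y)+i$ and $z(y)+i\pm5$, for some $i\in\{3,5,7\}$. The six numbers $i\pm5$ are distinct modulo $13$. The guards' sheet therefore determines both $i$ and the sign, and these are the same for all pegs.

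Shift time again so that each peg has lanes $z(y)$ and $z(y)\mp5$, with the guards in sheet $0$. A further shift by a multiple of $M$ puts the guards at $13$ and $26$ modulo $39$. One class of each peg now lies in $y+L\mathbb Z$.

A wall in an owned sheet would meet an owner, because $\gcd(L/13,Mp_v)=13P$ divides $M$. So the walls lie in $39\mathbb Z$, which consists of $P$ classes modulo $L/13$. They avoid the pegs, so they cover exactly the classes that miss $F$. By (R2) and the choice of their number, the fillers cover all classes modulo $\Pi/3$ in owned lanes that nothing else meets.

Therefore $F+L\mathbb Z$ is free, and every other free time lies in some $y+L\mathbb Z$ or in some lane $z(y)\mp5$. That lane is the class $y\mp(M+1)/2+M\mathbb Z$. So we take
$$\mathcal D=\Big\{\tfrac{jL}{13}\Big\}\cup\Big\{\tfrac{jL}{13}\mp\tfrac{M+1}2+iM\Big\},\qquad1\le j\le12,\quad0\le i\le2.$$
In units of $L/78$ these shifts round to $6j$ and $6j\mp13+26i$, which are distinct and nonzero modulo $78$. Each class $f+\sigma+L\mathbb Z$ meets a peg if $\sigma$ is of the first kind, and an owner if $\sigma$ is of the second kind. The free set is clean.

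**Extending partial packings.** Say that the solids, guards and owners are in *standard position* if owner $v$ is in lane $v$ and the guards are at $13$ and $26$ modulo $39$. The remaining patterns can then be placed in the order listed, however the earlier ones were placed.

For a link $X$, choose its residue modulo $M$ so that its lanes are $X$. For each $v\in X$, choose its residue modulo $p_v$ to avoid the at most three other classes in lane $v$. For a peg, put one class in $y+L\mathbb Z$ and the other in lane $v$, and choose its residue modulo $p_v$ in the same way. The Chinese remainder theorem makes these choices compatible. Walls and fillers fit by the counts above.

**Proof of statement 2.** Let $\tau_v\in[1,M]$ be the time with $z(\tau_v)=v$. We order the list as follows. Position $t\le12$ holds the owner of lane $z(t)$ if $z(t)\in V$, and a solid otherwise. Position $13$ holds a guard. Next come the other owners in increasing order of $\tau_v$. Then come the second guard, the links, the pegs, the walls and the fillers.

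The first thirteen arms are pulled at times $1,\dots,13$. They lie in different sheets, so they continue periodically.

We claim inductively that each later owner $v$ is pulled only at times in $[1,\tau_v]$ modulo $M$, and that it settles in lane $v$. By induction, no earlier arm ever uses lane $v$. So the $i$-th pull $s_i$ of owner $v$ satisfies
$$1\le s_i-(i-1)Mp_v\le\tau_v.$$
The middle quantity is nondecreasing, hence eventually constant. Every value below $\tau_v$ lies in a solid's sheet, the guard's sheet or an earlier owner's lane. By (R1) and (R2), none of these can be the limit. This proves the claim.

Now consider a later arm with pattern $B(Q,m)$. Suppose all earlier arms have settled and leave a translate $(s_i^*)$ of this pattern free. The arm always takes the first available time at least $h$ after its last pull. So, with suitable indexing, $s_i\le s_i^*$ for all large $i$.

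We also have $s_{i+m}\ge s_i+Q$. This is clear for $m=1$. For $m\in\{2,5\}$, a failure would require $m$ consecutive gaps equal to $h$. These would give $m+1$ sheets in $\{0,1,3,5,7,9\}$ forming a progression of difference $10/m$ modulo $13$, and there is no such progression.

The two inequalities force $s_{i+m}=s_i+Q$ for all large $i$. All gaps are at least $h$, so the arm settles on a translate of its pattern.

Apply this first to the second guard. It must settle in sheet $0$, which gives standard position after a shift by a multiple of $M$. The extension property then lets us apply it to each remaining arm. The final packing is in standard position, so its free set is clean with no reflection. ∎

### A.3 Proof of Lemma 7

The lower bound follows by combining a packing with payload sets in its free set, and idling at all other times.

For the upper bound, take a $T$-periodic schedule. Let $D$ be the number of times per period that are marked for some frame arm. The frame earns at most $T\sum_kZ_kg_k-ZcD$, where $c$ is the least of the constants from Lemma 5. If $D=0$, the frame forms a packing and we are done.

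Otherwise the unmarked times form at most $D$ intervals per period. Let $\bar b$ be the largest payload base reward, let $\bar g=\max_Ug(U)\in[0,\bar b]$, and let $C_0$ be the cut constant of the payload. Discarding costs can only increase reward. So the payload earns at most $D\bar b$ plus the rewards of these intervals taken separately.

An interval $I$ shorter than $\Pi$ earns at most $\Pi\bar b$. On a longer interval, the frame agrees with $\Pi$-periodic translates that are disjoint on $I$, and these form a packing. Repeat the payload pulls in $I$ with period $\Pi\lceil|I|/\Pi\rceil$. The repeated pulls lie in the free set of that packing, so $I$ earns at most $(|I|+\Pi)\bar g+C_0$.

The payload therefore earns at most $T\bar g+D(\bar b+\Pi\bar b+C_0)$. Take $Z=(\bar b+\Pi\bar b+C_0)/c$. ∎

## Appendix B. Proofs of Section 6.2

Throughout, $U$ is clean and $\Pi$-periodic, and periods $T$ are multiples of $\Pi$. Every point of $U$ is within $W/2$ of a multiple of $\Gamma$, its *rounded position*. When discussing one arm, we drop its index, take its weight to be $1$, and write
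$$\omega=\gamma^{39},\qquad\kappa=\omega+\omega^{-1}-2.$$
Every smallness condition on $\gamma_0$ below depends only on $A$ and $q$.

### B.1 Proof of Lemma 8

We require $\xi_0\ge4$ and $2\cdot5^{K'}\xi_0\gamma_0\le1$. Then $4\gamma^{-117}\le b\le\gamma^{-118}/2$. With threshold $d-117$, the satiation cost is at least $\gamma^{-118}$ when the arm is not ready, and at most $2\gamma^{-117}$ when it is. This gives the threshold and the floor.

Call a pair of points of $U$ *short* if their distance is less than $d-117$, *long* if it exceeds $d+W$, and *regular* otherwise. Since $\Gamma\ge20W$, we have three bounds.

- A pair that is not short has rounded distance at least $d$.
- The pairs through a given point that are not short cost at most $4\omega^{-3}$ in total.
- A long pair has distance at least $d+19W$, so the long pairs through a given point cost at most $4\gamma^{19W}$ in total.

**Step 1: an arm can keep its rhythm only at its own nodes.** We claim that if the rounded positions of a sequence in $U$ advance by exactly $d_k$ and are not nodes of $k$, then the sequence has fewer than $\Pi/d_k$ terms.

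The multiples of $\Gamma$ modulo $L$ form the group $\mathbb Z_{78}\times\mathbb Z_r\times\prod_j\mathbb Z_{\ell_j}$. The nodes of $k$ form the subgroup $\mathbb Z_r\times\mathbb Z_{\ell_k}$. The rounded position of a point of $U$ has at most one nonzero $\mathbb Z_{\ell_j}$ component. Its $\mathbb Z_{78}$ component is zero on $F+L\mathbb Z$, and otherwise identifies $\sigma\in\mathcal D$. In particular, the points of $U$ at nodes are exactly the slots.

By periodicity, it suffices to find, in each nontrivial coset of this subgroup, one position with no point of $U$. If the coset has a nonzero $\mathbb Z_{\ell_j}$ component for some $j\ne k$, take an element whose $\mathbb Z_{\ell_k}$ component is also nonzero.

Otherwise the coset is the set of nodes shifted by a nonzero element of $\mathbb Z_{78}$. Take a node of $k$ that has only one slot $f$. The points of $U$ at its shifted copies lie in at most one class $f+\sigma+L\mathbb Z$, and $U$ omits a point of that class. This proves the claim.

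**Step 2: reduction to tracks.** A *track* is a set with one slot at each node of the arm, no other points, and no short pair. It may use slots created for other arms. Ideal sets are tracks.

We claim that for every $T$-periodic $S\subseteq U$ and every $T$-periodic track $S^\circ$, there is a track $S'\subseteq S\cup S^\circ$ with
$$R(S')\ge R(S)+|S\triangle S'|. \tag{3}$$

Deleting a point of a short pair, together with its translates by $T$, raises $R$ by at least $\gamma^{-118}-b\ge1$. So we may assume that $S$ has no short pair.

Put $\Delta=T/d-|S|\ge0$. At most $d\Delta/\Gamma$ rounded gaps per period exceed $d$. By Step 1, at most $\Pi\Delta/\Gamma$ points per period are away from the nodes. Delete them. At most $(1+\Pi/\Gamma)\Delta$ nodes per period are empty.

Divide the nodes into cells $[nL+d,(n+1)L+d]$. The endpoints of a cell have only one slot each. In every cell that contains an empty node, replace $S$ by $S^\circ$. The result $S'$ is a track with $\Delta$ more points per period than $S$. It satisfies $|S\triangle S'|\le C\Delta$, where $C\geq1$ is computable from $A$ and $q$. With $\xi_0=5C$,
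$$R(S')-R(S)\ge\xi_0\omega^{-3}\Delta-4\omega^{-3}C\Delta\ge C\Delta.$$
This proves (3).

In a track, the regular pairs are exactly the consecutive points. A step from offset $y$ to offset $y'$ has $y'\ge y-3$ and costs $\omega^{y'-y}$.

**Step 3: controllers.** Let $(S_k)$ be disjoint periodic subsets of $U$. For controller $a$, obtain $S'$ from (3) with $S^\circ=S_a^0$. Read $x_{a,n}$ from the offset of $S'$ at the first node of block $n$.

Measure offsets from $20a$, and let $\nu$ be the number of nodes in a block. For an ideal block, the steps into, within and out of the block cost $\omega^3+\omega^{-3}+\nu-1$, whichever bit it stores. Suppose $S'$ differs from $S_a^x$ on a block. Its first and last offsets lie in $\{\pm3\}$, and there are three cases.

- They cannot be $(3,-3)$. The block has no slot with offset strictly between $-2$ and $3$, and a track drops by at most $3$ per step.
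- If they are $(-3,3)$, the steps into and out of the block cost $2\omega^{-3}$.
- If they are equal, those two steps cost $\omega^3+\omega^{-3}$. Some inner step is a drop, which costs at least $\omega^{-1}$.

So the excess regular cost is at least $\omega^{-1}-\nu$. The only other possible difference is a wrong slot at site $0$, which has excess at least $\kappa$.

For small $\gamma_0$, the total excess is at least $2|S'\triangle S_a^x|$, while the long costs differ by at most $|S'\triangle S_a^x|$. With (3), this gives
$$R_a(S_a)\le R_a(S_a^x)-|S_a\triangle S_a^x|. \tag{4}$$

**Step 4: sensors.** Put $E=\sum_a|S_a\triangle S_a^x|$. For sensor $k$, obtain $S'$ from (3) with $S^\circ=S_k^x$. It differs from $S_k^x$ only at sites. Using the aim plus $y$ at a site has regular cost $\omega^y+\omega^{-y}$.

Call a site *stolen* if $S'$ uses the aim there and $S_k^x$ does not. Such a slot belongs to $S_k$ and to some $S_a^x$, so it lies in $S_a^x\setminus S_a$. Hence at most $E$ sites per period are stolen. Each saves at most $\kappa+4\gamma^{19W}\le\omega^{-1}$.

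Any other difference raises the regular cost by at least $\kappa$, which exceeds its effect on the long costs. Restoring the weight, we obtain
$$R_k(S_k)\le R_k(S_k^x)+w_k\gamma_k^{-39}E. \tag{5}$$

Sum (4) and (5). Since the load is at most $1$, we get $\sum_kR_k(S_k)\le\sum_kR_k(S_k^x)$. Conversely, the ideal sets are disjoint subsets of $U$. ∎

### B.2 Proof of Lemma 9

Each pull time in $S_k^x$ depends on at most one bit. The number and order of the pulls do not depend on $x$. The cost $\lambda\gamma^{t'}\gamma^{-t}$ of a pair is therefore a product of two affine functions of bits. The pulls that depend on $x_{a,n}$ lie in $[nL,(n+1)L)$. So, at unit weight,
$$R_k(S_k^x)=R_k(S_k^0)-\frac TL\,e_{H_k}(x)$$
for a computable chain $H_k$ with the single rate $\gamma_k^L$. This chain does not depend on $\xi_k$. We must arrange that $\sum_kw_kH_k=\alpha_1H$.

Give each ordinary sensor the retention factor whose $L$-th power is its rate.

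**The ordinary sensors positively span all chains.** When a bit changes from $0$ to $1$, a contact of sign $\epsilon$ moves by $39\epsilon$. Consider two contacts of one sensor, with signs $\epsilon,\epsilon'$ and with aims at times $\tau<\tau'$. They contribute
$$-\lambda\kappa\,\epsilon\epsilon'\,\gamma^{\tau'-\tau} \tag{6}$$
to the coefficient of the product of their bits.

The three sensors attached only to $a$ affect only $u_a$ and $J^i_{aa}$. The coefficient $u_a$ is the energy of a single bit. Its regular part is $\kappa$ times the sum of the signs, and its long part is less than $\kappa/4$ in absolute value. So, up to errors below $\frac14$ in the first coordinate, the three vectors $\big(u_a/\kappa,\ J^i_{aa}/(\lambda\kappa)\big)$ are
$$(1,-1),\qquad(-1,-1),\qquad(0,\ \gamma^D+\gamma^{-D}-2).$$
Here $D$ is the distance between the two aims, and the last entry is at least $1$. The negative of the third vector is interior to the cone of the first two. So the three vectors positively span the plane.

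Now work modulo all the coordinates $u_a$ and $J^i_{aa}$. By (6), a sensor attached to $a<a'$ gives
$$(J^i_{aa'},\,J^i_{a'a},\,J^0_{aa'})=-\lambda\kappa\,\epsilon\epsilon'\,(\gamma^D,\,\gamma^{-D},\,\gamma^{|D|}),$$
where $D$ is the time of its $a'$ aim minus the time of its $a$ aim in the same period.

For the three positive values of $D$, the vectors $(\gamma^D,\gamma^{-D},\gamma^{|D|})$ lie in the plane $J^0_{aa'}=J^i_{aa'}$, and the middle one is interior to the cone of the other two. The signs alternate, so these three sensors positively span that plane. The other three positively span the plane $J^0_{aa'}=J^i_{a'a}$. The two planes sum to $\mathbb R^3$, which proves the claim.

It follows that we can compute $C_1$ such that every chain $H'$ with the given rates is a nonnegative rational combination of ordinary sensors with load at most $C_1\|H'\|_1$. There is also a combination with all weights positive that sums to zero. Scale it to have load $\frac14$.

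**Cancelling the controllers.** Give the controllers and compensators a common retention factor $\eta$, to be chosen small. Put $D_0=(r-2)L/r$.

Controller $a$ contributes only a field $u_a$ and a diagonal coupling $J_{aa}$ at rate $\eta^L$. Its regular cost does not depend on $x$, so $u_a\to0$ as $\eta\to0$. All its pulls move in the same direction, so $J_{aa}<0$. The slots it uses in a block span at most $D_0+2d_a+W$ steps, so
$$|J_{aa}|\le\nu^2\eta^{-D_0-3d_a-W}.$$

By (6), its compensator $k$ has $J_{aa}\ge\eta^{-d_k-D_0+W}$ for small $\eta$. Choose $w_k>0$ so that the two couplings cancel exactly. Since $d_k-3d_a$ is a positive multiple of $\Gamma$, we get $w_k\le\nu^2\eta^{18W}$.

So the compensators' load tends to $0$ with $\eta$. The controllers and compensators together contribute a chain $H_{\rm res}$ that has only fields $u_a$, and $H_{\rm res}\to0$.

**Choosing the parameters.** Put $\alpha_1=1/\big(4C_1(1+\|H\|_1)\big)$. Choose $\eta$ so that the compensators have load at most $\frac14$ and $\|H_{\rm res}\|_1\le1/(4C_1)$. Represent $\alpha_1H-H_{\rm res}$ by ordinary sensors with load at most $\frac12$, and add the positive combination that sums to zero. All weights are now positive, the load is at most $1$, and $\sum_kw_kH_k=\alpha_1H$. Let $g_1=\sum_kR_k(S_k^0)/T$.

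Ordinary sensors have weights at most $1$, and the compensators' weights tend to $0$. So for small $\eta$, the controllers have the largest base rewards for every choice of the $\xi_k$.

Finally, choose the $\xi_k$ one at a time from $\{5^j\xi_0:0\le j\le K'\}$. Each earlier arm rules out at most one value if base rewards must differ by a factor greater than $2$. So a valid choice always exists. ∎

### B.3 Proof of Lemma 10

By Proposition 6, the frame settles and leaves a clean set $U$ free. Suppose that each payload arm $j$ before $k$ has settled on $S_j^0$. Then $S_k^0$ remains available to arm $k$, and its gaps are at least the threshold.

As in Appendix A.2, the pulls of $k$ are bounded above by a suitable enumeration of $S_k^0$. Their rounded gaps are multiples of $\Gamma$ and are at least $d_k$. So the rounded gaps eventually all equal $d_k$. By Step 1 of Appendix B.1, the arm eventually visits exactly its own nodes. At a node with only one slot, it is on $S_k^0$.

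From offset $y$, the arm takes the first available slot with offset at least $y-3$ at the next node. For controller $a$, this is $20a-3$ inside a block and $20a$ outside. For a sensor arriving at a site, it is the aim, unless the contact has sign $-$. In that case the controller, which has higher priority, holds the aim, and the sensor takes the aim plus one. In every case the arm stays on $S_k^0$. ∎

## Appendix C. Proofs of Section 5

### C.1 Proof of Theorem 3

Build $F$ as in §6.2 and the frame as in Proposition 6. The number of arms, $L$ and $\gamma_0$ depend only on $A$ and $q$. Choose the payload parameters by Lemma 9.

Choose the frame weights $Z_k\ge Z$ in reverse order, so that each frame arm's floor exceeds all later base rewards. The payload floors have the same property by Lemmas 8 and 9. So greedy is the priority rule, and it has no ties.

By Proposition 6 and Lemma 10, greedy is eventually periodic with gain $g_0=\sum_kZ_kg_k+g_1$. The quantity $g(U)$ is invariant under shifts and reflections. So Proposition 6 and Lemmas 7–9 give
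$$g^*=g_0-\frac{\alpha_1}L\,e^*(H).$$
Finally, multiply all $b_k$ and $\lambda_k$ by one small rational to bring them into $[0,1]$. ∎

### C.2 Proof of Proposition 4

The notation in this proof is independent of Appendices A and B.

**Programs.** A *program* is a finite directed graph with a start vertex and an accepting vertex. It acts on three integer counters, which are initially zero. Each edge adds a vector in $\mathbb Z^3$ and then requires some specified counters to be zero. The program *accepts* if some path from the start to the accepting vertex meets all its requirements.

Our fixed machine gives a program that accepts exactly when $N\in\mathsf{Halt}$. Its first edge adds $N$ to counter $1$, and all other increments lie in $\{-1,0,1\}$. To check that a counter is positive, the program moves one or more units from it to counter $3$ and requires it to be zero. It then moves units back and requires counter $3$ to be zero. The graph does not depend on $N$.

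**Encoding a path by run lengths.** Fix a path from the start to the accepting vertex. Rounds $0$ and $1$ do nothing, and rounds $2,\dots,n$ follow its edges. Let $\delta_j(t)$ be the increment of counter $j$ in round $t$, and let $c_j(t)$ be its value after that round.

Round $t$ has six *runs*, numbered $6t+1,\dots,6t+6$. Runs $0$ and $6n+7$ are padding. Run $i$ has a length $\ell_i\ge1$. Put $p_i=\ell_1+\dots+\ell_i$.

A *test* $(i,k,c)$ asks that $Y=X+c$, where $X=p_i-p_{i-k}$ and $Y=p_{i+k}-p_i$. We impose three kinds of tests.

- **(T1)** $(i,1,0)$ for $1\le i\le11$.
- **(T2)** $(i-6,6,c)$ for $13\le i\le6n+6$. Here $c=0$ for even $i$, and $c=\delta_j(t)-\delta_j(t-1)$ for $i=6t+2j-1$.
- **(T3)** $(6t+2j-1,1,0)$ whenever round $t$ requires counter $j$ to be zero.

Write $\ell=\ell_1$. By induction on $i$, tests (T1) and (T2) say exactly that
$$p_i=i\ell\quad(i\text{ even}),\qquad p_i=i\ell+c_j(t)\quad(i=6t+2j-1). \tag{7}$$
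Given (7), tests (T3) are the requirements of the path.

The *penalty* of a test is $(\rho^{X+c}-\rho^Y)^2$, where $\rho=\theta^{18/k}$. A failed test has penalty at least $(1-\theta)^2\rho^{2\min(X+c,Y)}$. The *score* of the runs is the sum of the penalties minus the bonus $\beta\theta^{37\ell}$, where $\beta=(1-\theta)^2\theta^{6(N+1)}$.

If the path meets its requirements, then (7) gives score $-\beta\theta^{37\ell}$ for every large $\ell$.

If it does not, the score is nonnegative for all lengths. To see this, take the first failed test in the order listed. For (T1) we have $X=\ell$. For (T2) we have $X+c\le6\ell+N+1$. For (T3) we have $X+Y=2\ell$. In each case the penalty is at least $\beta\theta^{36\ell}$.

**Letters.** The *role* of a run records whether it is the first or the last padding. For other runs, it records the place of the run in its round, together with the round's edge, or the round's number if that is $0$ or $1$. The *letter* $a_i$ of run $i$ consists of its *color* $i\bmod14$ and the roles of those runs among $i,\dots,i+12$ that exist.

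Let $A$ be the finite set of letters that occur for some path. It does not depend on $N$. A finitely supported configuration with at most one bit per position is a *word*, with a blank $\square$ at the empty positions.

An ordered pair of symbols is *legal* if they are equal, or if they are consecutive in $\square\,a_0\cdots a_{6n+7}\,\square$ for some path. A word is legal if all its adjacent pairs are legal. The validity of a sequence of roles can be checked on consecutive pairs. So a legal word consists of encoded paths, with arbitrary run lengths, separated by blanks.

**Realizing the score.** Expand the squares. Every term of the score has the form
$$C\,\theta^{d(\ell_{i+1}+\dots+\ell_{i+s})},\qquad(d,s)\in\{(36,1),(18,2),(6,6),(3,12),(37,1)\}.$$
Attach this term to run $i$. The terms attached to a run are determined by its letter.

For each term attached to a letter $a$, couple $a$ to every later letter whose color is larger by $s+1$ modulo $14$. Use the rate $\zeta=\theta^d$ and the coefficient $C(1-\zeta)^2/\zeta$. Let $H_0$ be the resulting chain.

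In a legal word, the first partner of run $i$ under this coupling is run $i+s+1$. Put $\Lambda=\ell_{i+1}+\dots+\ell_{i+s}$. Summing geometric series shows that run $i$ and all its partners contribute $C$ times a number between
$$\zeta^{\Lambda}(1-\zeta^{\ell_i})(1-\zeta^{\ell_{i+s+1}})\qquad\text{and}\qquad\zeta^\Lambda.$$
In all five cases $d(s+1)\ge39$. So the error is at most $2|C|\theta^{39\min(\ell_i,\dots,\ell_{i+s+1})}$. Each run takes part in a bounded number of terms. Hence, on legal words and for a computable $C_2$,
$$\big|H_0-\text{sum of the scores}\big|\le C_2\sum_{\text{nonblank runs}}\theta^{39\ell_i}. \tag{8}$$

**Absorbing the errors.** Define
$$H_1=\sum_{n<n'}\theta^{38(n'-n)}\,\mathbf 1\{\text{the symbols at }n,n'\text{ form an illegal pair}\}.$$
Writing the indicator of a blank as $1-\sum_ax_{a,n}$ expresses $H_1$ as a chain.

In a legal word, the two symbols on either side of a nonblank run form an illegal pair. Either their colors differ by $2$, or one is blank and the other is not padding. So $H_1\ge\sum_i\theta^{38(\ell_i+1)}$, summed over the nonblank runs. If the program does not accept, (8) shows that
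$$H'=H_0+C_2\theta^{-38}H_1$$
is nonnegative on legal words.

**Excluding illegal configurations.** Every chain has a computable constant that bounds both the effect of changing one position and the total absolute interaction across a cut. Let $C'$ be this constant for $H'$. Continue to suppose that the program does not accept.

Cut a word with $D\ge1$ illegal adjacent pairs into $D+1$ pieces, and surround each piece with blanks. Each piece can be made legal by writing at most $|A|$ letters on either side. So the word has $H'\ge-C_3D$, where $C_3=C'(1+4|A|)$. It also has $H_1\ge\theta^{38}D$. Thus
$$H''=H'+C_3\theta^{-38}H_1$$
is nonnegative on all words.

Let $C''$ be the constant for $H''$, and define
$$H=H''+C''\sum_n\sum_{a<a'}x_{a,n}x_{a',n}.$$
Erasing the positions that hold several bits shows that $H\ge0$ on all finitely supported configurations. None of these constants depends on whether the program accepts.

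Finally, suppose the program accepts. Encode one accepting path by (7), with padding runs of length $\ell$. Every run has length $\ell+O(1)$, and every illegal pair has a whole nonblank run between its two positions. So $H_1=O(\theta^{38\ell})$, and (8) gives
$$H=-\beta\theta^{37\ell}+O(\theta^{38\ell}),$$
which is negative for large $\ell$. ∎

## Appendix D. Proofs of Section 4

**Proof of Theorem 1.** Take $A$ from Proposition 4 and $q=6$. Obtain $K,L,\gamma_0$ from Theorem 3, and put $\theta=\gamma_0^L$. Each rate $\theta^j$ is the $L$-th power of $\gamma_0^j\le\gamma_0$, so Theorem 3 applies to the chain that Proposition 4 builds from $N$. Then $g^*\geq g_0$, with strict inequality exactly when $N\in\mathsf{Halt}$. By (1),
$$G_T^*-G_T(\pi^g)=T(g^*-g_0)+O(1).\qquad∎$$

**Proof of Corollary 2.** Gains of periodic schedules are computable rationals, so the condition $g^*>g$ is recursively enumerable. Theorem 1 makes it complete.

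A computable bound on the period would let us decide $\mathsf{Halt}$ by enumerating schedules. A computable positive lower bound on $g^*-g_0$ would let us decide it by computing $G_T^*$ for one large $T$ and using (1).

If a sound, effectively axiomatized theory proved long-run optimality whenever it holds in Theorem 1, enumerating its proofs would enumerate the complement of $\mathsf{Halt}$. This is impossible. ∎
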